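\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\al}{\boldsymbol{\alpha}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\relu}{ReLU}

\title{Optimal Sobolev Rates for a Staged Deep Ritz Method\\ for Degenerate $p$-Dirichlet Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $p>2$ and solutions in $W^{k,p}$, the known $W^{1,p}$ convergence rate of the Deep Ritz Method is the approximation rate $(k-1)/d$ multiplied by $2/p$. We raise this factor to $\min\{1,\frac{2d}{(d-1)p}\}$ for every $k\geq2$ and every bounded Lipschitz domain in dimension $d\ge2$, up to a logarithm at $p=\frac{2d}{d-1}$. Thus the loss disappears for $p<4$ in the plane and for $p<3$ in space. The energy is unchanged, and nothing is assumed about the critical points of the solution. A network with $\mathcal O(n)$ weights is trained $\mathcal O(\log\log n)$ times, and each result determines the hidden layers for the next stage. We also obtain the doubled rate for very deep networks and the full approximation rate for parametric problems.
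\end{abstract}

\section{Introduction}

Let $\Omega\subseteq\R^d$, $d\geq 2$, be a bounded Lipschitz domain, let $p>2$, and let $f\in W^{1,p}(\Omega)^*$ vanish on constants. The weak solutions $u^*$ of the Neumann problem for $-\operatorname{div}(|\nabla u|^{p-2}\nabla u)=f$ are the minimizers in $W^{1,p}(\Omega)$ of
\[
E(v)\coloneqq\frac1p\int_\Omega|\nabla v|^p\,\mathrm dx-\langle f,v\rangle .
\]
The Deep Ritz Method \cite{EY} minimizes $E$ over a class of neural networks. For $u^*\in W^{k,p}(\Omega)$ and suitable $\relu^2$-networks $u_\theta$ with $\mathcal O(n)$ parameters, Kaltenbach and Zeinhofer \cite[Theorem~24]{KZ} proved that
\begin{equation}\label{eq:old}
\|\nabla u_\theta-\nabla u^*\|_{L^p(\Omega)}\le c\,\Big(\delta^{\frac1p}+\|u^*\|_{W^{k,p}(\Omega)}\,n^{-\frac2p\cdot\frac{k-1}{d}}\Big),
\end{equation}
where $\delta$ is the optimization error. The same networks approximate $u^*$ with rate $(k-1)/d$. The factor $2/p$ appears because the energy weights gradient errors by $|\nabla u^*|^{p-2}$. A comparison of energies cannot exclude that an error committed where this weight is large reappears, amplified, where it is small. We show how to control this transfer through the choice of the ansatz class.

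\paragraph{Training in Stages}
To each function $y$ we attach, by an explicit rule, a linear space $V_h(y)$ of $\relu^2$-networks. It has resolution $h$ in most of $\Omega$. It is finer near $\partial\Omega$ and near the places where local polynomial approximations of $\nabla y$ almost vanish. Starting from $v_0=0$, we let $v_j$ be an approximate minimizer of $E$ over $V_h(v_{j-1})$. The right-hand side enters only through these minimizations.

\paragraph{Parametric Problems}
If the data depend on a parameter $\al\in\Ps\subseteq\R^N$, one minimizes $\int_\Ps E_{\al}(\boldsymbol v(\al,\cdot))\,\mathrm d\mu(\al)$ over functions of $(\al,x)$. The rates in \cite[Theorems~27 and~28]{KZ} carry the same loss, with $d+N$ in place of $d$. We treat varying right-hand sides, exponents and domains together, taking for $\mu$ the uniform measure on a shifted grid.

\subsection{Main Contribution and Related Work}

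Put
\begin{equation}\label{eq:gamma}
q\coloneqq\frac{2d}{d-1}\in(2,4],\qquad \gamma\coloneqq\min\Big\{1,\frac qp\Big\}>\frac2p .
\end{equation}
Our main result, Theorem~\ref{thm:rates}, states that $J=\mathcal O(\log\log n)$ stages with $\mathcal O(n)$ weights each give
\begin{equation}\label{eq:new}
\|\nabla v_J-\nabla u^*\|_{L^p(\Omega)}\le c\,\Big(\delta^{\frac1p}+\|u^*\|_{W^{k,p}(\Omega)}\,n^{-\gamma\cdot\frac{k-1}{d}}\Big),
\end{equation}
with $n/\log n$ in place of $n$ if $p=q$. The assumptions on $\Omega$, $f$ and $u^*$ are those of \eqref{eq:old}. We point out three features.
\begin{enumerate}
\item The exponent is larger than in \eqref{eq:old} for all $p>2$, $k\geq2$ and $d\geq2$. For $p<q$ it is the approximation rate itself, which networks with encodable weights cannot exceed \cite{GR}.
\item Very deep networks approximate $W^{k,\infty}$ functions with the doubled exponent $2(k-1)/d$, up to logarithms \cite{YH}. Inserted in the C\'ea lemma of \cite{KZ}, this gives the exponent $\frac4p\cdot\frac{k-1}d$. Theorem~\ref{thm:deep} gives $2\gamma\frac{k-1}d$ under $W^{k,p}$ regularity, so the gain persists in that regime.
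\item For parametric problems with exponents below $q$, we obtain the full rate $(k-1)/(d+N)$, cf.\ Theorem~\ref{thm:param}.
\end{enumerate}

The factor $2/p$ goes back to the finite element estimates of Tyukhtin \cite{Ty} and Chow \cite{Ch}. Quasi-optimality is known in the natural distance \cite{BL,DR,St}, as is rate optimality of adaptive methods \cite{BDK}, but the passage from that distance to $W^{1,p}$ is where the loss occurs. Higher orders under non-degeneracy conditions are proved in \cite{DDH} for $p\le2$. Recent network methods for the $p$-Laplacian replace the energy by a residual or dual loss \cite{CKK,HLWXZ}. We know of no earlier proof of the full $W^{1,p}$ rate for all $k$ and an exponent $p>2$ without a condition on the critical set.

Our proof compares the trained network with a special element of the ansatz class whose residual is much smaller than its error. The ingredients have classical sources. Duality and local energy estimates are used as by Nitsche and Schatz \cite{NS}, with the commutator argument of \cite{Be}. Localized correctors are familiar from multiscale methods \cite{MP}, partition of unity spaces from \cite{MB}, and graded meshes from \cite{BKP}. The study of near-critical sets through local polynomial approximation is due to Yomdin \cite{Yo}. Network trial spaces built in stages appear, for linear problems, in \cite{AD}.

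The results concern the specific classes constructed below. We make no claim about minimization over all weights of an arbitrary architecture, about $p<2$, or about the sharpness of the threshold $q$. As in \cite{KZ}, integrals over $\Omega$ are exact.

\section{Preliminaries}

\subsection{Notation}

We fix an integer $k\geq2$ and set
\begin{equation}\label{eq:constants}
m\coloneqq k-1,\qquad \nu\coloneqq 2m+d,\qquad \beta\coloneqq16m+(3\nu+1)p .
\end{equation}
We also fix an integer $r\geq\beta+\nu p+d+1$, and $h\le\frac14$ is always a power of $2$. Constants $c$ depend only on $\Omega,d,k,p,r$. They are uniform for $p$ in compact subsets of $(2,q)$ and for bounded families of uniformly Lipschitz domains. We write $a\sim b$ if $a\le cb$ and $b\le ca$.

Dyadic cubes are half-open. A cube $Q$ has side $h_Q$, and $tQ$ is the concentric cube of side $th_Q$. The polynomials of degree at most $j$ form the space $\mathbb P_j$. We use the Bramble--Hilbert lemma and the equivalence of norms on $\mathbb P_j$ freely. We also use Stein's extension theorem and the $L^p$-boundedness of the Hardy--Littlewood maximal operator $\mathcal M$, cf.\ \cite{Stein}.

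\subsection{The $p$-Dirichlet density}

Let $A(a)\coloneqq|a|^{p-2}a$, so that $\langle f,z\rangle=\int_\Omega A(\nabla u^*)\cdot\nabla z\,\mathrm dx$ for $z\in W^{1,p}(\Omega)$. For $a,b\in\R^d$,
\begin{align}
\tfrac1p|a+b|^p-\tfrac1p|a|^p-A(a)\cdot b&\geq c^{-1}(|a|+|b|)^{p-2}|b|^2,\label{eq:convex}\\
|DA(a+b)-DA(a)|&\le c\,(|a|+|b|)^{p-3}|b| .\label{eq:DA}
\end{align}
For \eqref{eq:convex}, see \cite{DK} or \cite[Lemmas~5 and~14]{KZ}. Inequality \eqref{eq:DA} follows from the mean value theorem if $|b|\le|a|/2$, and from $|DA(a)|\le c|a|^{p-2}$ otherwise. Its right-hand side increases with $|b|$, and grows at most by the factor $t^{p-1}$ when $|b|$ is multiplied by $t\geq1$.

\subsection{Local polynomial approximation}

Let $R$ be a dyadic cube of side at most $1$ that meets $\Omega$. We denote by $\pi_R$ the $L^2(3R\cap\Omega)$-orthogonal projection onto $(\mathbb P_{m-1})^d$, and regard its values as polynomials on $\R^d$. Let $\mathcal R_h$ be the finite set of such cubes with side at least $h$. The dyadic cube of side $L$ containing $x$ is $R_L(x)$.

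\begin{lemma}\label{lem:poly}
Let $u\in W^{k,p}(\R^d)$ and $y\in W^{1,p}(\Omega)$. For $x\in\Omega$ put
\[
M(x)\coloneqq\mathcal M(|\nabla u|+|D^ku|)(x),\quad G(x)\coloneqq\mathcal M(\mathbf 1_\Omega|\nabla u-\nabla y|)(x),\quad P_x\coloneqq\pi_{R_h(x)}\nabla u .
\]
Then $|P_x(x)|\le cM(x)$, and the following statements hold.
\begin{itemize}
\item[(i)] If $t\geq1$, $R\in\mathcal R_h$ has side $L$, and $\dist(x,R)\le th$, then on $B(x,th)$
\[
|\pi_R\nabla u-P_x|\le c\,t^\nu L^mM(x),\qquad |\pi_R\nabla y-\pi_R\nabla u|\le c\,t^\nu G(x).
\]
\item[(ii)] For a.e.\ $x'\in\Omega$, $\ |\nabla u(x')-P_x(x')|\le c\,(1+|x-x'|/h)^\nu h^mM(x')$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\Omega$ is Lipschitz, $|3R\cap\Omega|\sim|R|$. The Remez inequality and the growth of polynomials therefore give, for $R$ of side $L$ with $\dist(x,R)\le tL$,
\begin{equation}\label{eq:remez}
\sup_{B(x,2tL)}|\pi_Rg|\le c\,t^{m-1}L^{-d}\int_{3R\cap\Omega}|g|\,\mathrm dx .
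\end{equation}
This proves $|P_x(x)|\le cM(x)$.

\textbf{ad (i).} The second estimate follows from \eqref{eq:remez}. Choose $P\in(\mathbb P_{m-1})^d$ with
\[
\int_{B(x,ctL)}|\nabla u-P|\,\mathrm dx\le c\,(tL)^{m+d}M(x),
\]
and apply \eqref{eq:remez} to $\nabla u-P$. We see that the projections of $\nabla u$ belonging to two cubes of side $L$ or $L/2$ within distance $tL$ of $x$ differ by at most $c\,t^\nu L^mM(x)$ on $B(x,tL)$. Summing along the chain $R,R_L(x),R_{L/2}(x),\dots,R_h(x)$ gives the first estimate.

\textbf{ad (ii).} At a Lebesgue point $x'$ of $\nabla u$, continuing the chain to arbitrarily small cubes gives $|\nabla u(x')-P_{x'}(x')|\le ch^mM(x')$. Now apply (i) at $x'$ with $R=R_h(x)$.
\end{proof}

\subsection{Neural networks}\label{sec:nn}

A $\relu^2$-network is a composition of affine maps and of the componentwise activation $t\mapsto t_+^2$. Since $t^2=t_+^2+(-t)_+^2$ and $4st=(s+t)^2-(s-t)^2$, networks of fixed size realize products and the identity exactly. They also realize every univariate piecewise quadratic $C^1$-function with a fixed number of pieces. The next result is needed only for Theorem~\ref{thm:deep}.

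\begin{theorem}[{Siegel \cite[Theorem~4]{Si}}]\label{thm:siegel}
Let $1\le S\le I$ and $\mathbf b\in\mathbb Z^I$ with $\|\mathbf b\|_{\ell^1}\le S$. There is a $\relu$-network $g$ of width $17$ and depth at most $C\sqrt{S(1+\log(I/S))}$, with $C$ absolute, such that $g(i)=\mathbf b_i$ for $i=1,\dots,I$.
\end{theorem}

\section{Graded Ansatz Classes}\label{sec:classes}

A \emph{mesh function} is a $2$-Lipschitz function $H$ on $\R^d$ that lies between two positive constants. Let $\T$ be the set of maximal dyadic cubes $Q$ with $h_Q\le\inf_{3Q}H$. These cubes partition $\R^d$, and maximality gives
\begin{equation}\label{eq:mesh}
h_Q\le H\le c\,h_Q\quad\text{on }3Q .
\end{equation}
The sides of touching cubes differ at most by a factor $2$. Indeed, if $Q'$ touched $Q$ and $h_{Q'}\le h_Q/4$, its parent $Q''$ would satisfy $3Q''\subseteq \overline{3Q}$, contradicting the maximality of $Q'$.

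Put $Q^*\coloneqq\frac98Q$. By \eqref{eq:mesh}, each $Q^*$ meets boundedly many other such cubes, all of comparable size. None of these others meets $\frac12Q$. Fix a piecewise quadratic $C^1$-function $\psi\colon\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-\frac9{16},\frac9{16})$. Let $\psi_Q$ be its $d$-fold tensor product, translated and scaled to $Q$. Using a fixed enumeration $\prec$ of all dyadic cubes, define
\[
\varphi_Q\coloneqq\psi_Q\prod_{Q'\in\T,\ Q'\prec Q}(1-\psi_{Q'}),\qquad
\V_H\coloneqq\Big\{\sum_{Q\in\T}\varphi_Qz_Q\ \Big|\ z_Q\in\mathbb P_r\Big\}.
\]
The $\varphi_Q$ form a partition of unity. Moreover, $\varphi_Q=1$ on $\frac12Q$, $\varphi_Q=0$ outside $Q^*$, and $|\nabla\varphi_Q|\le c/h_Q$. With the $L^2(\frac12Q)$-orthogonal projection $T_Q$ onto $\mathbb P_r$, the operator
\[
\Pi v\coloneqq\sum_{Q\in\T}\varphi_QT_Qv
\]
is therefore a projection onto $\V_H\supseteq\mathbb P_r$.

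For a polynomial vector field $a$, we measure the distance from degeneracy by
\[
\varrho(a,x)\coloneqq\sup\Big\{t>0\ \Big|\ \sup_{B(x,t)}|a|\le2\inf_{B(x,t)}|a|\Big\},\qquad\sup\emptyset\coloneqq0 .
\]
The defining condition passes to smaller balls, so $\varrho(a,\cdot)$ is $1$-Lipschitz or identically infinite. For $h\le L\le1$ set
\begin{equation}\label{eq:sL}
s_L\coloneqq h^{\gamma p/2}L^{-(p-2)/2},\qquad\text{so that}\qquad L^{m(p-2)}s_L^{2m}=h^{m\gamma p}.
\end{equation}
The number $s_L$ decreases with $L$, and $s_h\geq h$. Considering $p\le q$ and $p>q$ separately, one finds
\begin{equation}\label{eq:sLlower}
s_L\geq h\,(h/L)^{1/(d-1)}\geq h^2/L .
\end{equation}

\begin{definition}[Ansatz Class]\label{def:class}
Let $y\in W^{1,p}(\Omega)$. For $R\in\mathcal R_h$ of side $L$ put
\begin{align*}
D_R(x)&\coloneqq s_L+\dist(x,R)+\min\{\varrho(\pi_R\nabla y,x),\dist(x,\partial\Omega)\},\\
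H_R(x)&\coloneqq s_L^{1/3}D_R(x)^{2/3}.
\end{align*}
Then $H\coloneqq\min\{h,\min_{R\in\mathcal R_h}H_R\}$ is a mesh function, and we set $V_h(y)\coloneqq\V_H|_\Omega$. Only the cubes in $\T_\Omega\coloneqq\{Q\in\T\mid Q^*\cap\Omega\neq\emptyset\}$ contribute to $V_h(y)$.
\end{definition}

\begin{proposition}[Size of the Class]\label{prop:size}
For every $y\in W^{1,p}(\Omega)$, we have $\#\T_\Omega\le ch^{-d}$ if $p\neq q$, and $\#\T_\Omega\le ch^{-d}\log(1/h)$ if $p=q$. There is a $\relu^2$-network of bounded depth with at most $c\,\#\T_\Omega$ non-zero weights whose realizations, as the output weights vary, form exactly $V_h(y)$.
\end{proposition}

\begin{proof}
\textbf{Step I.} Let $R\in\mathcal R_h$ have side $L$, and let $0<t\le cL$. We claim that
\begin{equation}\label{eq:thin}
|\{D_R<t\}|\le c\,tL^{d-1}.
\end{equation}
This set lies in $cR$. Its part within distance $t$ of $\partial\Omega$ obeys the bound because $\Omega$ is Lipschitz. At any other point $x$ of the set, $\varrho(\pi_R\nabla y,x)<t$. The polynomial $F\coloneqq|\pi_R\nabla y|^2$ then satisfies $\sup_BF>4\inf_BF$ on $B=B(x,t)$, so $\sup_B|\nabla F|\geq\frac3{8t}\sup_BF>0$. By Markov's inequality, $|\nabla F|\geq\frac12\sup_B|\nabla F|$ on a fixed fraction of $B$. Hence $|B|\le c\,|B\cap Z|$, where $Z\coloneqq\{|\nabla F|>F/(8t)\}$.

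On a line parallel to the $i$-th axis on which $F$ does not vanish identically, $\partial_iF/F=\sum_j(x_i-\zeta_j)^{-1}$ with fewer than $2m$ complex roots $\zeta_j$. Thus $\{|\partial_iF|>F/(8\sqrt d\,t)\}$ meets every line parallel to that axis in a set of length at most $ct$. It follows that $|Z\cap cR|\le c\,tL^{d-1}$. Integrating $|B(x,t)|\le c\,|B(x,t)\cap Z|$ over the points $x$ in question and using Fubini's theorem proves \eqref{eq:thin}.

\textbf{Step II.} At most $ch^{-d}$ cubes in $\T_\Omega$ have side $h$. Any other cube has a parent $Q'$ of side $s\le h$ with $\inf_{3Q'}H_R<s$ for some $R\in\mathcal R_h$, say of side $L$. Then $s>s_L$ and $\inf_{3Q'}D_R<t\coloneqq s^{3/2}s_L^{-1/2}$. By \eqref{eq:sLlower}, $s\le t\le L$. Since $D_R$ is $2$-Lipschitz, $Q'\subseteq\{D_R<ct\}$. By \eqref{eq:thin}, the number of parents associated with $R$ is at most
\[
c\sum_{s>s_L\text{ dyadic}}L^{d-1}s_L^{-1/2}s^{3/2-d}\le c\,(L/s_L)^{d-1}.
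\]
There are at most $cL^{-d}$ cubes $R$ of side $L$, so the total is bounded by
\[
c\,h^{-\gamma p(d-1)/2}\sum_{h\le L\le1\text{ dyadic}}L^{(p-2)(d-1)/2-1}.
\]
The sum is dominated by $L=h$ if $p<q$ and by $L=1$ if $p>q$. In both cases the bound is $ch^{-d}$. For $p=q$, every $L$ contributes $ch^{-d}$.

\textbf{Step III.} The product of $\varphi_Q$ with a monomial has boundedly many factors of the kinds listed in Section~\ref{sec:nn}, so it is a network of bounded size. We place these networks in parallel and use the coefficients of their linear combination as output weights.
\end{proof}

\section{A One-Stage Estimate in the Sobolev Norm}\label{sec:stage}

In the following estimate, the term of order $h^{2m}$ that causes the loss in \eqref{eq:old} is multiplied by a power of the error of $y$.

\begin{theorem}\label{thm:stage}
Let $u^*\in W^{k,p}(\Omega)$ minimize $E$, put $U\coloneqq\|u^*\|_{W^{k,p}(\Omega)}$, and let $y\in W^{1,p}(\Omega)$. There exists $\tilde u\in V_h(y)$ such that every $v\in V_h(y)$ satisfies
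\[
\|\nabla v-\nabla u^*\|_{L^p(\Omega)}^p\le c\,\Big(\big(E(v)-E(\tilde u)\big)_++U^ph^{m\gamma p}+U^2h^{2m}\|\nabla y-\nabla u^*\|_{L^p(\Omega)}^{p-2}\Big).
\]
In particular, the first term may be replaced by the optimization error $E(v)-\inf_{V_h(y)}E$.
\end{theorem}

\begin{remark}
The choice $y=0$ gives back the order $h^{2m/p}$ of \eqref{eq:old}. No smoothness of $y$ is required, and the construction of $V_h(y)$ does not use $U$.
\end{remark}

To construct $\tilde u$, we correct each local piece of the approximation error so that it becomes almost orthogonal to the ansatz space for the linearized operator. The next lemma provides these corrections.

\begin{lemma}[Local Correctors]\label{lem:corr}
For every $C_0\geq1$ there are $C_1,C>0$, depending only on $C_0,d,r$, with the following property. Let $s>0$, $\ell\geq C_1s$ and $x_0\in\R^d$. Assume that
\begin{itemize}
\item $H$ is a mesh function with $s/C_0\le H\le C_0s$ on $B(x_0,2\ell)$;
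\item $K$ is a smooth symmetric matrix field on $\R^d$ with eigenvalues in $[1/C_0,C_0]$ and $|D^jK|\le C_0\ell^{-j}$ for $1\le j\le r$;
\item $e\in W^{1,2}(\R^d)$ vanishes outside $B(x_0,C_0s)$.
\end{itemize}
Put $\varepsilon\coloneqq s^{-d/2}\|\nabla e\|_{L^2}$. Then there is $g\in e+\V_H$, supported in $B(x_0,\ell)$, such that
\begin{itemize}
\item[(i)] $|\nabla(g-e)(x)|\le C\varepsilon\,(1+|x-x_0|/s)^{-r}$ for all $x\in\R^d$;
\item[(ii)] $\big|\int K\nabla g\cdot\nabla z\,\mathrm dx\big|\le C\varepsilon\,(s/\ell)^r\int_{B(x_0,\ell)}|\nabla z|\,\mathrm dx$ for all $z\in\V_H$.
\end{itemize}
\end{lemma}

\begin{proof}
The construction of $\T$ and of the $\varphi_Q$ is local. For large $C_1$, truncating $H$ to the interval $[s/C_0,C_0s]$ therefore changes neither the cubes nor the functions $\varphi_Q$ near $B(x_0,\ell)$. So we may assume that the bounds on $H$ hold everywhere. We rescale to $s=1$, $x_0=0$ and $\varepsilon=1$, and write $B_t=B(0,t)$ and $\|\cdot\|=\|\cdot\|_{L^2(\R^d)}$.

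For some constant $\kappa\geq C_0$, the definition of $\Pi$ and the reproduction of polynomials give
\begin{gather}
|\Pi v(x)|+|\nabla\Pi v(x)|\le C\|v\|_{L^1(B(x,\kappa))},\qquad|\nabla\Pi v(x)|\le C\|\nabla v\|_{L^1(B(x,\kappa))},\label{eq:Pi1}\\
\|v-\Pi v\|_{W^{1,2}(B(x,1))}\le C\|D^jv\|_{L^2(B(x,\kappa))}\qquad(1\le j\le r+1).\label{eq:Pi2}
\end{gather}
Let $X\coloneqq\{z\in W^{1,2}_{\rm loc}(\R^d)\mid\nabla z\in L^2\}$. Modulo constants, this is a Hilbert space in which $\V_H\cap X$ is closed. Hence there is $\hat g\in e+(\V_H\cap X)$ with $\|\nabla\hat g\|\le C$ and
\begin{equation}\label{eq:orth}
\int K\nabla\hat g\cdot\nabla z\,\mathrm dx=0\qquad\text{for all }z\in\V_H\cap X .
\end{equation}
We show that $\Phi(t)\coloneqq\|\nabla\hat g\|_{L^2(\R^d\setminus B_t)}$ decays like $t^{-r}$, and then cut $\hat g$ off.

\textbf{Step I.} Let $J_\sigma$ be convolution with an even mollifier of radius $\sigma\in[1,\ell]$. Given a vector field $F$ with $\|F\|=1$, let $\zeta\in X$ solve $\int K\nabla\zeta\cdot\nabla z\,\mathrm dx=\int J_\sigma F\cdot\nabla z\,\mathrm dx$ for all $z\in X$. We have $\|D^jJ_\sigma F\|\le C\sigma^{-j}$ and $|D^jK|\le C\sigma^{-j}$. Difference quotients and induction thus give $\|D^{j+1}\zeta\|\le C\sigma^{-j}$ for $0\le j\le r$. By \eqref{eq:orth} and \eqref{eq:Pi2},
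\[
\int F\cdot\nabla J_\sigma\hat g\,\mathrm dx=\int K\nabla(\zeta-\Pi\zeta)\cdot\nabla\hat g\,\mathrm dx\le C\sigma^{-r}.
\]
Therefore $\|\nabla J_\sigma\hat g\|\le C\sigma^{-r}$. Define
\[
w\coloneqq\hat g-\Pi J_\sigma\hat g=(\hat g-J_\sigma\hat g)+(J_\sigma\hat g-\Pi J_\sigma\hat g)\in e+\V_H .
\]
By \eqref{eq:Pi1} and \eqref{eq:Pi2} with $j=1$, for $a>3\kappa\sigma$,
\begin{equation}\label{eq:w}
\|\nabla(w-\hat g)\|\le C\sigma^{-r},\qquad\|w\|_{L^2(\R^d\setminus B_a)}\le C\sigma\,\Phi(a-3\kappa\sigma).
\end{equation}

\textbf{Step II.} Let $0<\vartheta\le1/(8\kappa)$, $1/\vartheta\le t\le\ell$ and $\sigma=\vartheta t$. Choose $0\le\chi\le1$ with $\chi=0$ on $B_{2t}$, $\chi=1$ outside $B_{3t}$ and $|\nabla\chi|\le1/t$. Put $Y\coloneqq\Pi(\chi w)\in\V_H\cap X$. Since $w-\Pi w=e-\Pi e$ vanishes outside $B_{2\kappa}$,
\[
\nabla Y(x)-\chi(x)\nabla w(x)=\nabla\Pi\big[(\chi-\chi(x))w\big](x).
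\]
This vanishes for $|x|<2t-\kappa$ and is bounded by $Ct^{-1}\|w\|_{L^1(B(x,\kappa))}$. Together with \eqref{eq:w}, we get
\begin{equation}\label{eq:Y}
\|\nabla Y-\chi\nabla\hat g\|\le C\vartheta\,\Phi(t)+C(\vartheta t)^{-r}.
\end{equation}
Both fields on the left vanish on $B_t$. Testing \eqref{eq:orth} with $Y$ yields
\[
\Phi(3t)^2\le C\int K\nabla\hat g\cdot(\chi\nabla\hat g-\nabla Y)\,\mathrm dx\le C\,\Phi(t)\big(\vartheta\,\Phi(t)+(\vartheta t)^{-r}\big).
\]
Hence $\Phi(3t)\le C\vartheta^{1/2}\Phi(t)+C_\vartheta t^{-r}$. Fix $\vartheta$ such that $C\vartheta^{1/2}\le3^{-r}/2$. Then $(3t)^r\Phi(3t)\le\frac12t^r\Phi(t)+C$. Since $\Phi\le C$, iteration gives $\Phi(t)\le Ct^{-r}$ for $0<t\le\ell$.

\textbf{Step III.} Assume $C_1\geq8/\vartheta$, take $t=\ell/8$, and set $g\coloneqq w-Y\in e+\V_H$. Outside $B_{4t}$ we have $Y=\Pi w=w$, so $g$ vanishes there. By \eqref{eq:w}, \eqref{eq:Y} and the decay of $\Phi$,
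\[
\|\nabla(g-\hat g)\|\le C\ell^{-r}.
\]
By \eqref{eq:Pi1}, $|\nabla(g-e)(x)|\le C\|\nabla(g-e)\|_{L^2(B(x,\kappa))}$. This is always at most $C$, and it is at most $C(\Phi(|x|/2)+\ell^{-r})$ for $4\kappa\le|x|\le\ell$. This proves (i).

For (ii), let $\bar z$ be the mean of $z$ over $B_{6t}$. Let $\chi'$ equal $1$ on $B_{5t}$ and $0$ outside $B_{6t}$, with $|\nabla\chi'|\le 1/t$. Then $z'\coloneqq\Pi(\chi'(z-\bar z))$ has the same gradient as $z$ on $B_{4t}$. By \eqref{eq:Pi1} and Poincar\'e's inequality,
\[
\|\nabla z'\|^2\le C\|\nabla z\|_{L^2(B_{6t})}^2\le C\|\nabla z\|_{L^\infty(B_{6t})}\|\nabla z\|_{L^1(B_{6t})}\le C\|\nabla z\|_{L^1(B_\ell)}^2 .
\]
Finally, $\int K\nabla g\cdot\nabla z\,\mathrm dx=\int K\nabla(g-\hat g)\cdot\nabla z'\,\mathrm dx$ by \eqref{eq:orth}, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stage}]
If $u^*$ is constant, take $\tilde u=0$. Otherwise we may assume $U=1$, because $V_h(ty)=V_h(y)$ for $t>0$ and the assertion is homogeneous. Let $u\in W^{k,p}(\R^d)$ extend $u^*$, with norm at most $c$. With $M>0$, $G$ and $P_x$ from Lemma~\ref{lem:poly}, put
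\[
W\coloneqq M^{p-2}h^{m\gamma p}+G^{p-2}h^{2m},\qquad
\Gamma\coloneqq h^{m\gamma p}+h^{2m}\|\nabla y-\nabla u\|_{L^p(\Omega)}^{p-2}.
\]
The maximal theorem gives $\|W\|_{L^{p/(p-2)}(\Omega)}\le c\,\Gamma$.

For $Q\in\T_\Omega$ let $e_Q\coloneqq\varphi_Q(u-T_Qu)$ and $\varepsilon_Q\coloneqq h_Q^{-d/2}\|\nabla e_Q\|_{L^2}$. Then $\sum_Qe_Q=u-\Pi u$ on $\Omega$. By the Bramble--Hilbert lemma and the bounded overlap of the $Q^*$,
\begin{equation}\label{eq:eQ}
\sum_Q|Q|\,(h_Q^{-m}\varepsilon_Q)^p\le c\sum_Qh_Q^{-mp}\|\nabla e_Q\|_{L^p}^p\le c .
\end{equation}
Define
\[
\Lambda_Q\coloneqq\sup_{x\in Q^*\cap\Omega}\frac{|P_x(x)|^{p-2}h_Q^{2m}}{W(x)}<\infty .
\]
We call $Q$ \emph{active} if $\Lambda_Q>\Lambda_0$, where the large constant $\Lambda_0$ is fixed in Steps I and II. For an inactive cube, Lemma~\ref{lem:poly}~(ii) gives
\begin{equation}\label{eq:inactive}
|\nabla u|^{p-2}h_Q^{2m}\le c\,W\qquad\text{a.e.\ in }Q^*\cap\Omega .
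\end{equation}

\textbf{Step I.} We show that an active cube lies in a large ball on which the linearized operator is uniformly elliptic and the mesh is quasi-uniform. The constants in this step do not depend on $\Lambda_0$.

Let $Q$ be active. Put $s\coloneqq h_Q$ and $\lambda\coloneqq\Lambda_Q^{1/\beta}$, and choose $x_0\in Q^*\cap\Omega$ at which the quotient is at least $\Lambda_Q/2$. With $P\coloneqq P_{x_0}$ and $\tau\coloneqq|P(x_0)|$,
\begin{equation}\label{eq:active}
W(x_0)\le2\lambda^{-\beta}\tau^{p-2}s^{2m}.
\end{equation}
Since $\tau\le cM(x_0)$, this implies $s_1^{2m}=h^{m\gamma p}\le c\lambda^{-\beta}s^{2m}$. Thus $s_1\le\lambda^{-8}s$ if $\Lambda_0$ is large. On the other hand, $s_h\geq h\geq s$. The smallest dyadic $L\in[h,1]$ with $s_L\le\lambda^{-8}s$ therefore exists and satisfies $s_L\sim\lambda^{-8}s$. From \eqref{eq:sL}, \eqref{eq:active} and $s\le h$ we get
\[
(L^mM(x_0))^{p-2}+G(x_0)^{p-2}\le c\,\lambda^{16m-\beta}\tau^{p-2}.
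\]
By the choice of $\beta$, $L^mM(x_0)+G(x_0)\le c\lambda^{-3\nu-1}\tau$. Lemma~\ref{lem:poly}~(i) with $t=\lambda^3$ now shows that
\begin{equation}\label{eq:close}
|\pi_R\nabla y-P|+|\pi_R\nabla u-P|\le c\,\tau/\lambda\qquad\text{on }B(x_0,\lambda^3s)
\end{equation}
for every $R\in\mathcal R_h$ of side at most $L$ with $\dist(x_0,R)\le\lambda^3s$.

If $R\in\mathcal R_h$ has side at least $L$, then $s\le H(x_0)\le s_L^{1/3}D_R(x_0)^{2/3}$, and hence
\begin{equation}\label{eq:far}
D_R(x_0)\geq\lambda^4s .
\end{equation}
Apply this to $R=R_L(x_0)$. We obtain $B(x_0,\lambda^3s)\subseteq\Omega$ and $\varrho(\pi_R\nabla y,x_0)>\lambda^3s$. By \eqref{eq:close}, $|P|\le3\tau$ on this ball. Markov's inequality yields
\begin{equation}\label{eq:flat}
|D^jP|\le c\,\tau(\lambda^3s)^{-j}\quad(j\geq1),\qquad|P-P(x_0)|\le c\,\tau/\lambda\qquad\text{on }B(x_0,\lambda^2s).
\end{equation}
For large $\Lambda_0$, \eqref{eq:close} and \eqref{eq:flat} imply $\varrho(\pi_R\nabla y,x_0)\geq\lambda^2s$ for all cubes $R$ covered by \eqref{eq:close}. Every other $R\in\mathcal R_h$ satisfies \eqref{eq:far} or $\dist(x_0,R)>\lambda^3s$. Consequently, $D_R(x_0)\geq\lambda^2s$ for all $R\in\mathcal R_h$. As the $D_R$ are $2$-Lipschitz, \eqref{eq:mesh} gives
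\begin{equation}\label{eq:uniform}
H\sim H(x_0)\sim s\qquad\text{on }B(x_0,2\lambda s).
\end{equation}
Moreover, $Q\subseteq\Omega$, and \eqref{eq:close} and \eqref{eq:flat} show that $|P_x(x)|\geq\tau/2$ for $x\in Q$. By the definition of $\Lambda_Q$,
\begin{equation}\label{eq:WQ}
\tau^{p-2}s^{2m}\le c\,\lambda^\beta W_Q,\qquad W_Q\coloneqq\inf_QW .
\end{equation}

\textbf{Step II.} We construct $\tilde u$. For inactive $Q$ set $g_Q\coloneqq e_Q$. For active $Q$ let $B_Q\coloneqq B(x_0,\lambda s)$, and take a standard smooth cut-off $\chi$ that equals $1$ on $B_Q$ and is supported in $B(x_0,2\lambda s)$. By \eqref{eq:flat} and \eqref{eq:uniform}, the hypotheses of Lemma~\ref{lem:corr} hold for
\[
K\coloneqq DA\big(\tau^{-1}[P(x_0)+\chi\,(P-P(x_0))]\big),\qquad e\coloneqq e_Q,\qquad\ell\coloneqq\lambda s ,
\]
with $C_0$ independent of $\Lambda_0$. We fix $\Lambda_0$ so large that also $\lambda\geq C_1$, and let $g_Q$ be the resulting function. Note that $DA(P)=\tau^{p-2}K$ on $B_Q$. From now on we write $P_Q,\tau_Q,\lambda_Q$, and we put $\omega_Q(x)\coloneqq1+|x-x_0|/h_Q$. Define on $\Omega$
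\begin{equation}\label{eq:tildeu}
\tilde u\coloneqq u-\sum_{Q\in\T_\Omega}g_Q=\Pi u-\sum_{Q\text{ active}}(g_Q-e_Q)\in V_h(y).
\end{equation}

For active $Q$ let $\chi_Q\coloneqq\omega_Q^{-d-1}\mathbf 1_{B_Q}$. If $x\in B_Q$, then $h_Q\sim H(x)$ by \eqref{eq:uniform}. As the cubes are disjoint, $\sum_Q\chi_Q\le c$. Also $\int\chi_Q\,\mathrm dx\le c|Q|$. By H\"older's inequality, for $t\in\{2,p\}$ and numbers $a_Q\geq0$,
\begin{equation}\label{eq:schur}
\Big\|\sum_{Q\text{ active}}a_Q\chi_Q\Big\|_{L^t}^t\le c\sum_{Q\text{ active}}|Q|\,a_Q^t .
\end{equation}
Set
\[
b\coloneqq h^mM+\sum_{Q\in\T_\Omega}|\nabla e_Q|+\sum_{Q\text{ active}}\varepsilon_Q\chi_Q,\qquad T\coloneqq|\nabla u|+b .
\]
By \eqref{eq:eQ} and \eqref{eq:schur}, $\|b\|_{L^p(\Omega)}\le ch^m$ and $\|T\|_{L^p(\Omega)}\le c$. Lemma~\ref{lem:corr}~(i), the inequality $r\geq\nu p+d+1$ and Lemma~\ref{lem:poly}~(ii) give, a.e.\ in $\Omega$,
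\begin{equation}\label{eq:b}
|\nabla u-\nabla\tilde u|+\sum_{Q\text{ active}}\omega_Q^{\nu p}|\nabla g_Q|\le c\,b,\qquad|\nabla u-P_Q|\le c\,\omega_Q^\nu b .
\end{equation}

\textbf{Step III.} We claim that, for all $z\in V_h(y)$,
\begin{equation}\label{eq:residual}
\Big|\int_\Omega\big(A(\nabla u)-A(\nabla\tilde u)\big)\cdot\nabla z\,\mathrm dx\Big|\le c\,\Gamma^{1/2}\|z\|_T,\qquad\|z\|_T^2\coloneqq\int_\Omega T^{p-2}|\nabla z|^2\,\mathrm dx .
\end{equation}
Linearize $A$ at $\nabla u$, and replace $DA(\nabla u)$ by $DA(P_Q)$ in the terms of the active cubes. By \eqref{eq:DA} and \eqref{eq:b},
\[
A(\nabla u)-A(\nabla\tilde u)=\sum_{Q\text{ inactive}}DA(\nabla u)\nabla e_Q+\sum_{Q\text{ active}}DA(P_Q)\nabla g_Q+\mathcal N,\qquad|\mathcal N|\le c\,T^{p-3}b^2 .
\]
We estimate the three contributions in turn.

By \eqref{eq:inactive}, the first sum is at most $c\,T^{(p-2)/2}W^{1/2}\sum_Qh_Q^{-m}|\nabla e_Q|$ in modulus. By H\"older's inequality, bounded overlap and \eqref{eq:eQ}, it contributes at most $c\,\Gamma^{1/2}\|z\|_T$.

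Let $Q$ be active. On $B_Q$ we have $\omega_Q\le2\lambda_Q$ and, by \eqref{eq:flat} and \eqref{eq:b}, $\tau_Q\le2|P_Q|\le c\lambda_Q^\nu T$. We use this for one factor $\tau_Q^{(p-2)/2}$ and \eqref{eq:WQ} for the other. Since $r\geq\beta+\nu p+d+1$, Lemma~\ref{lem:corr}~(ii) gives
\begin{align*}
\Big|\int_\Omega DA(P_Q)\nabla g_Q\cdot\nabla z\,\mathrm dx\Big|
&\le c\,\tau_Q^{p-2}\varepsilon_Q\lambda_Q^{-r}\int_{B_Q}|\nabla z|\,\mathrm dx\\
&\le c\int_\Omega W_Q^{1/2}h_Q^{-m}\varepsilon_Q\,\chi_Q\,T^{(p-2)/2}|\nabla z|\,\mathrm dx .
\end{align*}
By \eqref{eq:schur}, H\"older's inequality and \eqref{eq:eQ}, the sum over all active cubes is at most
\[
c\,\Big(\sum_{Q\text{ active}}|Q|\,W_Q(h_Q^{-m}\varepsilon_Q)^2\Big)^{1/2}\|z\|_T\le c\,\Gamma^{1/2}\|z\|_T .
\]

The remainder $\mathcal N$ contributes at most $c\,(\int_\Omega T^{p-4}b^4\,\mathrm dx)^{1/2}\|z\|_T$. If $p\le4$, then $T^{p-4}b^4\le b^p$. If $p>4$, we use H\"older's inequality. In either case the integral is at most $ch^{m\min\{p,4\}}\le c\,\Gamma$, because $\gamma p=\min\{p,q\}$ and $q\le4$. This proves \eqref{eq:residual}.

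\textbf{Step IV.} Let $v\in V_h(y)$, $z\coloneqq v-\tilde u$ and $I\coloneqq\int_\Omega(|\nabla\tilde u|+|\nabla z|)^{p-2}|\nabla z|^2\,\mathrm dx$. We have $T\le|\nabla\tilde u|+cb$ and $b^{p-2}|\nabla z|^2\le b^p+|\nabla z|^p$. Hence $\|z\|_T^2\le c\,(I+\Gamma)$. By \eqref{eq:convex} and \eqref{eq:residual},
\begin{align*}
c^{-1}I&\le E(v)-E(\tilde u)+\int_\Omega\big(A(\nabla u)-A(\nabla\tilde u)\big)\cdot\nabla z\,\mathrm dx\\
&\le E(v)-E(\tilde u)+c\,\Gamma^{1/2}(I+\Gamma)^{1/2}.
\end{align*}
Young's inequality gives $I\le c\,((E(v)-E(\tilde u))_++\Gamma)$. Since $\|\nabla z\|_{L^p(\Omega)}^p\le I$ and $\|\nabla\tilde u-\nabla u\|_{L^p(\Omega)}^p\le ch^{mp}\le c\,\Gamma$, the theorem follows.
\end{proof}

\section{Parametric Problems}\label{sec:param}

Let $\Ps=(0,1)^N$. Let $\Psi_{\al}$ be diffeomorphisms of $\R^d$ that are smooth in $(\al,x)\in\overline\Ps\times\R^d$, and put $\Omega(\al)\coloneqq\Psi_{\al}(\Omega)$. We denote by $E_{\al}$ the energy on $\Omega(\al)$ with exponent $p(\al)$ and right-hand side $f_{\al}$, where $p(\cdot)$ is measurable and
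\[
2<p^-\le p(\al)\le p^+<q .
\]
The degree $r$ is chosen for $p^+$. A hat denotes the pull-back, $\hat{\boldsymbol v}(\al,x)\coloneqq\boldsymbol v(\al,\Psi_{\al}(x))$. We assume that $\boldsymbol u^*(\al,\cdot)$ minimizes $E_{\al}$ for a.e.\ $\al$, and that
\[
\boldsymbol U\coloneqq\|\hat{\boldsymbol u}^*\|_{W^{k,p^+}(\Ps\times\Omega)}<\infty .
\]
In the parametric statements, constants may also depend on $N$, $\Psi$ and $p^\pm$.

Let $h\le1/m$. For a shift $\xi\in(0,1)^N$, consider the nodes $\al_i\coloneqq h(i+\xi)$, $i\in\{0,\dots,h^{-1}-1\}^N$. Let $\mu$ give mass $h^N$ to each node.

In one variable, choose a piecewise quadratic $C^1$ partition of unity whose $i$-th member equals $1$ at the $i$-th node and vanishes at and beyond the neighbouring nodes. Use it to blend the Lagrange interpolants on $m$ consecutive nodes, the $i$-th stencil containing the $i$-th node. Tensor products give an interpolation operator $\mathcal Ig=\sum_i\mathcal L_i\,g(\al_i)$ that reproduces $\mathbb P_{m-1}$. The $\mathcal L_i$ are networks of bounded size with $\mathcal L_i(\al_j)=\delta_{ij}$. On $\Ps$ they are uniformly bounded and vanish outside $B(\al_i,ch)$.

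Given functions $y_i$ on $\Omega(\al_i)$, the ansatz class consists of all $\boldsymbol v$ with
\begin{equation}\label{eq:paramclass}
\hat{\boldsymbol v}(\al,x)=\sum_i\mathcal L_i(\al)\,v_i(\Psi_{\al_i}(x)),\qquad v_i\in V_h(y_i),
\end{equation}
where $V_h(y_i)$ is formed with $\Omega(\al_i)$ and $p(\al_i)$. By Proposition~\ref{prop:size}, these are $\relu^2$-networks with $\mathcal O(h^{-d-N})$ weights, combined with the given changes of variables if the domain varies. The loss decouples:
\begin{equation}\label{eq:loss}
\boldsymbol{\mathcal E}(\boldsymbol v)\coloneqq\int_\Ps E_{\al}(\boldsymbol v(\al,\cdot))\,\mathrm d\mu(\al)=h^N\sum_iE_{\al_i}(v_i).
\end{equation}
The shift is needed because Sobolev functions may behave badly on individual slices.

\begin{lemma}[Choice of the Grid]\label{lem:grid}
For all $\xi$ in a set of measure at least $\frac12$, each $\boldsymbol u^*(\al_i,\cdot)$ minimizes $E_{\al_i}$, and
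\[
h^N\sum_i\|\hat{\boldsymbol u}^*(\al_i,\cdot)\|_{W^{k,p^+}(\Omega)}^{p^+}\le c\,\boldsymbol U^{p^+},\qquad
\|\nabla_x(\hat{\boldsymbol u}^*-\mathcal I\hat{\boldsymbol u}^*)\|_{L^{p^+}(\Ps\times\Omega)}\le c\,h^m\boldsymbol U .
\]
\end{lemma}

\begin{proof}
The first assertion holds for a.e.\ $\xi$. The average of $h^N\sum_iF(\al_i)$ over $\xi$ is $\int_\Ps F$, so the first estimate holds on average.

Put $g\coloneqq\nabla_x\hat{\boldsymbol u}^*$. For a dyadic cube $S\subseteq\overline\Ps$ of side $h$, let $S'\coloneqq cS\cap\Ps$ contain all nodes whose $\mathcal L_i$ does not vanish on $S$. There is a polynomial $g_S$ in $\al$ of degree less than $m$, with coefficients in $L^{p^+}(\Omega)^d$ and independent of $\xi$, such that
\[
\|g-g_S\|_{L^{p^+}(S'\times\Omega)}\le ch^m\|D^m_{\al}g\|_{L^{p^+}(S'\times\Omega)}.
\]
Since $\mathcal Ig_S=g_S$,
\[
\|g-\mathcal Ig\|^{p^+}_{L^{p^+}(S\times\Omega)}\le c\,\|g-g_S\|^{p^+}_{L^{p^+}(S\times\Omega)}+c\,h^N\sum_{\al_i\in S'}\|(g-g_S)(\al_i,\cdot)\|_{L^{p^+}(\Omega)}^{p^+}.
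\]
Averaging over $\xi$ and summing over $S$, we see that the $p^+$-th power of the second estimate holds on average. Chebyshev's inequality finishes the proof.
\end{proof}

\section{Error Decay Rates and Implications for Deep Networks}

We now iterate Theorem~\ref{thm:stage}. The \emph{staged Deep Ritz Method} starts from $v_0=0$ and selects $v_j\in V_h(v_{j-1})$ for $j=1,\dots,J$. Its optimization error is
\[
\delta\coloneqq\sum_{j=1}^J\Big(E(v_j)-\inf_{V_h(v_{j-1})}E\Big).
\]
Each stage is a convex problem in the output weights.

\begin{theorem}[Error Decay Rates]\label{thm:rates}
Let $\Omega\subseteq\R^d$, $d\geq2$, be a bounded Lipschitz domain, let $p>2$, and let $f\in W^{1,p}(\Omega)^*$ vanish on constants. Assume that a minimizer $u^*$ of $E$ belongs to $W^{k,p}(\Omega)$ for an integer $k\geq2$. For $n\geq2$ put $\bar n\coloneqq n$ if $p\neq q$ and $\bar n\coloneqq n/\log n$ if $p=q$. Choose $h\sim\bar n^{-1/d}$ and $J\geq\frac p2\log\log(1/h)$. Then every stage uses a $\relu^2$-network with $\mathcal O(n)$ non-zero weights, and every sequence $v_1,\dots,v_J$ as above satisfies
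\[
\|\nabla v_J-\nabla u^*\|_{L^p(\Omega)}\le c\,\Big(\delta^{\frac1p}+\|u^*\|_{W^{k,p}(\Omega)}\;\bar n^{\,-\min\left\{1,\frac{2d}{(d-1)p}\right\}\cdot\frac{k-1}d}\Big).
\]
\end{theorem}

\begin{remark}[Two and Three Dimensions]
For $d=2$, the rate is $(k-1)/2$ when $p<4$, and twice the rate in \eqref{eq:old} when $p>4$. For $d=3$, it is $(k-1)/3$ when $p<3$, and $3/2$ times the rate in \eqref{eq:old} when $p>3$. The gain decreases as the spatial dimension grows.
\end{remark}

\begin{proof}
The bound on the weights is Proposition~\ref{prop:size}. Let $\eta\coloneqq\delta^{1/p}+Uh^{m\gamma}$, with $U$ as in Theorem~\ref{thm:stage}. That theorem gives
\[
\|\nabla v_j-\nabla u^*\|_{L^p(\Omega)}^p\le c\,\big(\eta^p+\eta^2\|\nabla v_{j-1}-\nabla u^*\|_{L^p(\Omega)}^{p-2}\big).
\]
This settles the case $\eta=0$. Otherwise, the numbers $X_j\coloneqq\max\{1,\|\nabla v_j-\nabla u^*\|_{L^p(\Omega)}/\eta\}$ satisfy $X_0\le h^{-m}$ and $X_j\le c_0X_{j-1}^{1-2/p}$ with a constant $c_0\geq1$. Since $(1-2/p)^J\le1/\log(1/h)$,
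\[
X_J\le c_0^{p/2}X_0^{(1-2/p)^J}\le c_0^{p/2}\mathrm e^m .\qedhere
\]
\end{proof}

For the parametric problem, we use the class \eqref{eq:paramclass} and the loss \eqref{eq:loss}. We start from $\boldsymbol v_0=0$ and take $y_i=\boldsymbol v_{j-1}(\al_i,\cdot)$ at stage $j$. Again, $\delta$ is the sum of the optimization errors of all stages.

\begin{theorem}[Parametric Problems]\label{thm:param}
In the setting of Section~\ref{sec:param}, let $h\sim n^{-1/(d+N)}$ and $J\geq\frac{p^+}2\log\log(1/h)$, and let $\xi$ be as in Lemma~\ref{lem:grid}. Then every stage has $\mathcal O(n)$ weights, and
\[
\|\nabla_x\hat{\boldsymbol v}_J-\nabla_x\hat{\boldsymbol u}^*\|_{L^{p^-}(\Ps\times\Omega)}\le c\,\Big(\delta^{\frac1{p^+}}+\delta^{\frac1{p^-}}+\boldsymbol U\,n^{-\frac{k-1}{d+N}}\Big).
\]
\end{theorem}

\begin{remark}
The admissible range of exponents does not depend on $N$. For a constant exponent, the norm is equivalent to that of \cite[Theorem~28]{KZ}. For a varying exponent, we measure the error in $L^{p^-}$, whereas \cite[Theorem~27]{KZ} uses the modular of $L^{p(\cdot)}$.
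\end{remark}

\begin{proof}
By \eqref{eq:loss}, the slices at $\al_i$ form a run of the staged method with an optimization error $\delta_i$, and $h^N\sum_i\delta_i=\delta$. The domains $\Omega(\al)$ are uniformly Lipschitz. Theorem~\ref{thm:rates} with $\gamma=1$ and H\"older's inequality therefore give
\[
\|\nabla_x(\hat{\boldsymbol v}_J-\hat{\boldsymbol u}^*)(\al_i,\cdot)\|_{L^{p^-}(\Omega)}\le c\,\Big(\delta_i^{1/p^+}+\delta_i^{1/p^-}+h^m\|\hat{\boldsymbol u}^*(\al_i,\cdot)\|_{W^{k,p^+}(\Omega)}\Big).
\]
We raise this to the power $p^-$, multiply by $h^N$ and sum over $i$. Since the $\mathcal L_i$ are bounded and locally supported, Jensen's inequality and Lemma~\ref{lem:grid} yield
\[
\|\nabla_x(\hat{\boldsymbol v}_J-\mathcal I\hat{\boldsymbol u}^*)\|_{L^{p^-}(\Ps\times\Omega)}\le c\,\big(\delta^{1/p^+}+\delta^{1/p^-}+h^m\boldsymbol U\big).
\]
The interpolation estimate of Lemma~\ref{lem:grid} completes the proof.
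\end{proof}

Finally, we return to a single problem and let the depth grow. Put $\iota\coloneqq\lceil mp\rceil+2d+2$. Let $V_h^\sharp(y)$ be the finite set of all $\sum_{Q\in\T_\Omega}\varphi_Qz_Q\in V_h(y)$ for which the coefficients of each $z_Q$ belong to $h^{\iota}\mathbb Z\cap[-h^{-\iota},h^{-\iota}]$. Here $z_Q$ is expanded in the monomials centred at and scaled to $Q$.

\begin{theorem}[Very Deep Networks]\label{thm:deep}
Let the assumptions of Theorem~\ref{thm:rates} on $\Omega,p,f,u^*$ hold, with $\|u^*\|_{W^{k,p}(\Omega)}\le1$. For large $n$, choose $h\sim(n/\log^3n)^{-2/d}$ and $J\geq\frac p2\log\log(1/h)$. Then the following statements hold.
\begin{itemize}
\item[(i)] A single fully connected $\relu^2$-architecture of bounded width with $\mathcal O(n)$ parameters realizes every element of $V_h^\sharp(y)$, for every $y$.
\item[(ii)] If the staged method and $\delta$ are defined with $V_h^\sharp$ in place of $V_h$, then
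\[
\|\nabla v_J-\nabla u^*\|_{L^p(\Omega)}\le c\,\Big(\delta^{\frac1p}+\big(n/\log^3n\big)^{-2\gamma\cdot\frac{k-1}d}\Big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:sLlower} and \eqref{eq:mesh}, all cubes satisfy $h^2\le c\,h_Q$.

\textbf{ad (i).} Up to translation and scaling, only boundedly many functions $\varphi_Q$ occur. Sort the terms of $v\in V_h^\sharp(y)$ by this shape, by the monomial, by the side of $Q$, and by the position of $Q$ modulo $4h_Q$. Then expand the coefficients in binary digits. This writes $v$ as a linear combination of $\mathcal O(\log^2(1/h))$ functions which, after affine changes of variables, have the form
\begin{equation}\label{eq:block}
\sum_{j\in\{0,\dots,2^l-1\}^d}\mathbf b_j\,\phi(x-j),\qquad x\in[0,2^l]^d .
\end{equation}
Here $l\le c\log(1/h)$, and $\phi$ is a network of bounded size that vanishes outside $[\frac14,\frac34]^d$. Moreover, $\mathbf b_j\in\{0,\pm1\}$, with at most $ch^{-d}\log(1/h)$ non-zero entries.

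The function $\frac1{4\eta}\big(3t_+^2-4(t-\eta)_+^2+(t-2\eta)_+^2\big)$ equals $t_+$ outside $(0,2\eta)$ and tends to $t_+$ uniformly as $\eta\to0$. Substituting it for $t_+$ turns a $\relu$-network into a $\relu^2$-network of comparable size. For small $\eta$, the two agree on a prescribed finite set and are arbitrarily close on a prescribed compact set. After a linear indexing of $j$, Theorem~\ref{thm:siegel} thus provides a $\relu^2$-network $g$ of bounded width and depth $\mathcal O(h^{-d/2}\log(1/h))$ with $g(j)=\mathbf b_j$.

We need two more networks on $[0,2^l]$, both of bounded width and depth $\mathcal O(l)$. The first, $g_1$, extracts binary digits with a piecewise quadratic $C^1$ step function, so that $g_1(t)=\lfloor t\rfloor$ whenever $\dist(t,\mathbb Z)\geq\frac18$. The second, $g_2$, vanishes if $\dist(t,\mathbb Z)\le\frac18$ and equals $1$ if $\dist(t,\mathbb Z)\geq\frac14$. To obtain it, compute $\dist(t,\mathbb Z)$ by the foldings $t\mapsto|t-2^i|$, $i=l-1,\dots,0$, followed by $t\mapsto\frac12-|t-\frac12|$. Convert this network with error below $\frac1{100}$, and compose it with a piecewise quadratic $C^1$ step that rises on $[\frac17,\frac15]$.

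With $j(x)\coloneqq(g_1(x_i))_{i\le d}$, the function \eqref{eq:block} equals
\[
g(j(x))\,\phi(x-j(x))\prod_{i=1}^dg_2(x_i).
\]
We evaluate these networks one after another, carrying along the input and the partial sum, and pad with identity layers. The width stays bounded, and the depth is $\mathcal O(h^{-d/2}\log^3(1/h))=\mathcal O(n)$.

\textbf{ad (ii).} The last sum in \eqref{eq:tildeu} is supported in $\Omega$, and its gradient is bounded in $L^p$. The polynomials that define $\tilde u$ therefore have coefficients of size at most $ch_Q^{-d}\le ch^{-2d}$. For small $h$, rounding them gives $\tilde u^\sharp\in V_h^\sharp(y)$ with $|\nabla\tilde u^\sharp-\nabla\tilde u|\le ch^{\iota-2}$. The gradients of $\tilde u$ and $u^*$ are bounded in $L^p(\Omega)$, and $\langle f,z\rangle=\int_\Omega A(\nabla u^*)\cdot\nabla z\,\mathrm dx$. Hence $E(\tilde u^\sharp)\le E(\tilde u)+ch^{mp}$, and
\[
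E(v)-E(\tilde u)\le E(v)-\inf_{V_h^\sharp(y)}E+ch^{mp}\qquad\text{for all }v\in V_h^\sharp(y).
\]
The proof of Theorem~\ref{thm:rates} now applies with $\eta=\delta^{1/p}+h^{m\gamma}$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AD} M.~Ainsworth and J.~Dong. Galerkin neural networks: a framework for approximating variational equations with error control. \emph{SIAM J. Sci. Comput.} 43 (2021).
\bibitem{BKP} I.~Babu\v ska, R.~B.~Kellogg and J.~Pitk\"aranta. Direct and inverse error estimates for finite elements with mesh refinements. \emph{Numer. Math.} 33 (1979).
\bibitem{BL} J.~W.~Barrett and W.~B.~Liu. Finite element approximation of the $p$-Laplacian. \emph{Math. Comp.} 61 (1993).
\bibitem{BDK} L.~Belenki, L.~Diening and C.~Kreuzer. Optimality of an adaptive finite element method for the $p$-Laplacian equation. \emph{IMA J. Numer. Anal.} 32 (2012).
\bibitem{Be} S.~Bertoluzza. The discrete commutator property of approximation spaces. \emph{C. R. Acad. Sci. Paris S\'er. I} 329 (1999).
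\bibitem{CKK} K.~Choi, S.~Ko and D.~Kwon. Robust training and rigorous error analysis of physics-informed neural networks for the $p$-Laplace equation. arXiv:2608.24205 (2026).
\bibitem{Ch} S.-S.~Chow. Finite element error estimates for non-linear elliptic equations of monotone type. \emph{Numer. Math.} 54 (1989).
\bibitem{DDH} D.~A.~Di Pietro, J.~Droniou and A.~Harnist. Improved error estimates for Hybrid High-Order discretizations of Leray--Lions problems. arXiv:2012.05122 (2020).
\bibitem{DK} L.~Diening and C.~Kreuzer. Linear convergence of an adaptive finite element method for the $p$-Laplacian equation. \emph{SIAM J. Numer. Anal.} 46 (2008).
\bibitem{DR} L.~Diening and M.~R\r u\v zi\v cka. Interpolation operators in Orlicz--Sobolev spaces. \emph{Numer. Math.} 107 (2007).
\bibitem{EY} W.~E and B.~Yu. The Deep Ritz method: a deep learning-based numerical algorithm for solving variational problems. \emph{Commun. Math. Stat.} 6 (2018).
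\bibitem{GR} I.~G\"uhring and M.~Raslan. Approximation rates for neural networks with encodable weights in smoothness spaces. \emph{Neural Networks} 134 (2021).
\bibitem{HLWXZ} T.~Hu, G.~Li, F.~Wang, Y.~Xu and Z.~Zhou. Dual variational neural network for the $p$-Laplace problem. arXiv:2605.28291 (2026).
\bibitem{KZ} A.~Kaltenbach and M.~Zeinhofer. The Deep Ritz Method for parametric $p$-Dirichlet problems. arXiv:2207.01894 (2022).
\bibitem{MP} A.~M\aa lqvist and D.~Peterseim. Localization of elliptic multiscale problems. \emph{Math. Comp.} 83 (2014).
\bibitem{MB} J.~M.~Melenk and I.~Babu\v ska. The partition of unity finite element method: basic theory and applications. \emph{Comput. Methods Appl. Mech. Engrg.} 139 (1996).
\bibitem{NS} J.~A.~Nitsche and A.~H.~Schatz. Interior estimates for Ritz--Galerkin methods. \emph{Math. Comp.} 28 (1974).
\bibitem{Si} J.~W.~Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.} 24 (2023). Numbering as in arXiv:2211.14400.
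\bibitem{Stein} E.~M.~Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem{St} J.~Storn. Quasi-optimality of the Crouzeix--Raviart FEM for $p$-Laplace-type problems. arXiv:2507.12742 (2025).
\bibitem{Ty} V.~B.~Tyukhtin. The rate of convergence of approximation methods for solving one-sided variational problems. \emph{Vestnik Leningrad. Univ. Mat. Mekh. Astronom.} (1982).
\bibitem{YH} Y.~Yang and J.~He. Deep neural networks with general activations: super-convergence in Sobolev norms. arXiv:2508.05141 (2025).
\bibitem{Yo} Y.~Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264 (1983).
\end{thebibliography}

\end{document}
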